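\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtcolorbox{statebox}{colback=blue!4,colframe=blue!40!black,boxrule=0.6pt}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}

\begin{document}
\begin{frontmatter}
\title{Least squares vector alignment in groups preserving a form,\\ within a polylogarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

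\begin{abstract}
The Lorentz transformation between two frames and the symplectic matrix of an optical network are measured by fitting a group element to pairs of vectors. For rotations, the Kabsch algorithm finds the least squares fit. For the noncompact groups, the known methods are local, or their guarantees deteriorate with the size of the transformation. We give a randomized algorithm for the group of any nondegenerate symmetric, skew symmetric or Hermitian form on $\R^n$ or $\C^n$, $n\ge2$. Whenever the input vectors span the space, it returns a group element whose residual is at most $c(\log n)^{3/2}$ times the global minimum, in expected polynomial time in exact arithmetic. The constant $c$ is independent of the form, the noise, the transformation and the conditioning of the data. The same holds in any prescribed component, such as the proper orthochronous Lorentz group, and it yields an error bound under noise which is uniform over the group. We also treat equal noise in both frames, for forms with a unitary matrix. There one eigendecomposition gives the exact total least squares solution, under two invertibility conditions which hold for small noise.
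\end{abstract}
\end{frontmatter}

\section{Introduction}
Suppose that two laboratories in relative motion record the four-momenta of the same particles, as the columns of matrices $X$ and $Y$. If $Y$ has independent Gaussian errors of equal variance, the most likely Lorentz transformation between them minimizes $\|gX-Y\|_F$. The same problem arises in the symplectic group for ray optics and for Gaussian quantum circuits. For rotations, the quadratic term $\|gX\|_F^2$ is constant, and one singular value decomposition solves the problem \cite{schonemann,kabsch}. For a noncompact group this term varies, and the problem is a nonconvex quadratic program.

Sha \cite{sha} posed vector alignment for general matrix Lie groups, asking for an estimate which has a small residual and is exact on noiseless data. His Lie algebra method achieves exactness on the whole group. Its error under noise is bounded to first order, with factors exponential in the rapidity, and he leaves a sharper bound for the noncompact groups open. In his benchmarks with large Lorentz transformations, the error reaches $50$ times that of the refined least squares fit. The refinement, by Gauss--Newton steps, is a local method.

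In this work we ask how close to the \emph{global} minimum of the residual an efficient algorithm can come, with no assumption on the noise. We show that a factor $O((\log n)^{3/2})$ is attainable for all the groups of Table~\ref{tab:groups} (Theorem~\ref{thm:main}).

We call the algorithm the \textbf{inertia method}. It searches for a small ellipsoid which can contain the residual, and it constructs a group element only at the end. First, the attainable ellipsoids are characterized by counting eigenvalues along a Hermitian pencil (\S\ref{sec:test}). Second, the counts are relaxed to convex constraints (\S\ref{sec:relax}). Third, the relaxed ellipsoid is enlarged in random directions which serve the whole pencil at once (\S\ref{sec:round}). This rounding is the main step. Components are treated in \S\ref{sec:comp}, the consequences for noisy data in \S\ref{sec:noise}, and earlier work in \S\ref{sec:discussion}.

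\begin{table}[t]
\centering
\caption{The five types of form. Theorem~\ref{thm:main} allows any invertible matrix of each type, and any union of components of the group.}
\label{tab:groups}
\begin{tabular}{llll}
\hline
Field & Form & Group & Subgroups also covered\\
\hline
$\R$ & symmetric & $O(p,q)$ & $SO(p,q)$, $SO(p,q)^0$\\
$\R$ & skew symmetric & $Sp(n,\R)$, $n$ even & \\
$\C$ & Hermitian & $U(p,q)$ & \\
$\C$ & symmetric & $O(n,\C)$ & $SO(n,\C)$\\
$\C$ & skew symmetric & $Sp(n,\C)$, $n$ even & \\
\hline
\end{tabular}
\end{table}

\section{The inertia method}
\label{sec:method}
\ref{sec:background} fixes the model of computation and lists the standard results we use. All proofs are in the Supplementary Material which follows it.

\subsection{Problem statement and algorithm}
Let $\F$ be $\R$ or $\C$, let $\star$ be the transpose $T$ or the conjugate transpose $\dagger$, and let $M$ be an invertible $n\times n$ matrix with $M^\star=\pm M$. We write
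\[
\langle u,v\rangle=u^\star Mv,\qquad G_M=\{g:g^\star Mg=M\}.
\]
A skew Hermitian form on $\C^n$ is first multiplied by $i$, which leaves the five types of Table~\ref{tab:groups}.
\begin{statebox}
\emph{Vector alignment within a factor $\alpha$.} Given $n\times m$ matrices $X,Y$ and $G\subset G_M$, find $g\in G$ with $\|gX-Y\|_F\le\alpha\min_{h\in G}\|hX-Y\|_F$.
\end{statebox}
As in \cite{sha}, $X$ has full row rank and $g_0=YX^+$ is the unconstrained least squares matrix. Then
\begin{equation}
\|gX-Y\|_F^2=\|(g-g_0)X\|_F^2+\|g_0X-Y\|_F^2.
\label{eq:pyth}
\end{equation}
No rule which depends only on $g_0$, such as the Lie algebra method, has a finite $\alpha$. For example, take $G=SO(2)$ and an invertible $g_0$ whose columns are unit vectors but not orthogonal. With $Y=g_0X$, the minimum is at most $2\epsilon$ both for $X=\diag(1,\epsilon)$ and for $X=\diag(\epsilon,1)$, but no single rotation matches both columns.

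\begin{theorem}[Global guarantee]\label{thm:main}
There is an absolute constant $c$ for which the following holds with $\alpha=c(\log n)^{3/2}\ge1$. Let $n\ge2$, let $G$ be $G_M$ or a nonempty union of its connected components, let $X$ have full row rank, and let $Y$ be arbitrary. Algorithm~\ref{alg:main}, followed for $G\ne G_M$ by the reflections of \S\ref{sec:comp}, returns $g\in G$ with
\begin{equation}
\|(g-g_0)X\|_F\le\alpha\min_{h\in G}\|(h-g_0)X\|_F,
\label{eq:main}
\end{equation}
and hence $\|gX-Y\|_F\le\alpha\min_{h\in G}\|hX-Y\|_F$. These bounds hold for every output. For rational data, the expected number of steps in exact arithmetic is polynomial in the length of the input.
\end{theorem}

Write $X=X_1U$ with $X_1$ square and $UU^\dagger=I$. Replacing $(X,Y)$ by $(X_1,YU^\dagger)$ preserves $g_0$ and removes the last term of Eq.~\eqref{eq:pyth}. The algorithm begins with this replacement, so we describe its steps for square, invertible $X$.

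\begin{algorithm}[t]
\caption{The inertia method. The constants $c_0$ (in $\kappa$) and $c_1$ are absolute and sufficiently large.}
\label{alg:main}
\begin{algorithmic}[1]
\Procedure{InertiaAlign}{$X,Y,M$}
\If{$YX^+\in G_M$} \Return $YX^+$ \EndIf
\State make $X$ square, and scale $X,Y$ so that $I$ is admissible and $I/4$ is not \Comment{\S\ref{sec:test}}
\State $W\gets$ twice the solution of the convex program \eqref{eq:program}
\Repeat
\State draw the test points $t_j$ and the matrix $\Xi$ \Comment{\S\ref{sec:round}}
\State $D\gets\kappa W+90B$, with $B$ from the semidefinite program \eqref{eq:majorant}
\Until{$D$ passes at every $t_j$ and $\tr D\le c_1(\log N)^3\tr W$}
\State $D'\gets4D$ if $\tr D\le N$, and $D'\gets I$ otherwise
\State \Return the group element constructed from $D'$ \Comment{Proposition~\ref{prop:test}(b)}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Which residuals can be attained?}
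\label{sec:test}
Identify $\F^n$ with $\R^N$, where $N=n$ or $2n$, and regard $X$, $Y$ and $g$ as real $N\times N$ matrices. Frobenius norms always refer to the original matrices. The real form $\re\langle u,v\rangle=u^TM_\R v$ is symmetric or skew symmetric. Put $\hat M=M_\R$ in the first case and $\hat M=iM_\R$ in the second, so that $\hat M$ is Hermitian. For a complex $N\times N$ matrix $D\succeq0$ and $t\in\R$, define
\begin{equation}
\Omega=\begin{bmatrix}\hat M&\hat MY\\Y^\dagger\hat M&Y^\dagger\hat MY-X^\dagger\hat MX\end{bmatrix},\qquad
K_t(D)=\begin{bmatrix}I&0\\0&-D\end{bmatrix}+t\,\Omega.
\label{eq:pencil}
\end{equation}
The matrix $\Omega$ is congruent to $\diag(\hat M,-\hat M)$, so it is invertible. Let $n_+$ denote the number of positive eigenvalues. We say that $D$ \textbf{passes} at $t$ if $n_+(K_t(D))\le N$, and that $D$ is \textbf{admissible} if it passes at every real $t$. Both properties persist when $D$ increases.

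\begin{proposition}[Inertia test]\label{prop:test}
(a) If $g\in G_M$ and $H=gX-Y$, then $H^\dagger H$ is admissible.

(b) From any admissible $D$, one can construct in polynomially many steps a $g\in G_M$ with $\|gX-Y\|_F^2\le2\tr D$.
\end{proposition}

Let $\nu$ be the least trace of an admissible matrix. By part (a),
\begin{equation}
\nu\le2\min_{h\in G_M}\|hX-Y\|_F^2,
\label{eq:nu}
\end{equation}
so it suffices to find an admissible matrix of trace $O((\log N)^3)\,\nu$.

Admissibility is decided by testing one $t$ in each interval cut out by the real roots of $\det K_t(D)$. Starting from $\delta=\|X-Y\|_F$, we halve $\delta$ as long as $\delta^2I$ remains admissible, and we divide $X$ and $Y$ by the last admissible value. Then $I$ is admissible and $I/4$ is not, so $1/4\le\nu\le N$. Stopping here, with $D=I$, would give a factor $O(\sqrt n)$.

\subsection{A convex relaxation}
\label{sec:relax}
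The test varies slowly with $t$, because
\begin{equation}
K_{t'}(\lambda D)\preceq(t'/t)\,K_t(D)\qquad\text{for }1\le t'/t\le\lambda.
\label{eq:scale}
\end{equation}
Put $\rho=1000N^3$. Let $\mathcal J$ be the set of integers $k$ with $1/\rho\le2^k|\omega|\le\rho$ for some eigenvalue $\omega$ of $\Omega$. We call the intervals $\pm[2^k,2^{k+1})$ with $k\in\mathcal J$ the \textbf{octaves}. Their number is $\ell=O(N\log N)$, however ill conditioned the data are.

\begin{proposition}[Finitely many tests]\label{prop:finite}
If $I/N\preceq D\preceq NI$ and $D$ passes at one point of each octave, then $4D$ is admissible.
\end{proposition}

Call $t$ \textbf{regular} if $I+t\hat M$ is invertible. Before defining the octaves, we multiply $M$ by a positive constant so that every $\pm2^k$ is regular. For regular $t$, let $r_t$ be the number of negative eigenvalues of $I+t\hat M$. Taking a Schur complement gives
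\begin{equation}
n_+(K_t(D))=N-r_t+n_+(F_t-D),\qquad F_t=tY^\dagger\hat M(I+t\hat M)^{-1}Y-tX^\dagger\hat MX.
\label{eq:schur}
\end{equation}
Thus $D\succ0$ passes at $t$ when at most $r_t$ of the eigenvalues $f_i$ of $D^{-1/2}F_tD^{-1/2}$ exceed $1$. We replace this count by the smaller quantity
\[
\Phi_t(D)=\sum_{f_i>1}\big(1-1/f_i\big)
\]
and solve the following program, with additive error at most $1$ in the objective:
\begin{equation}
\text{minimize }\tr D\quad\text{subject to}\quad I/N\preceq D\preceq3NI,\quad\Phi_t(D)\le r_t\ \ (t=\pm2^k,\ k\in\mathcal J).
\label{eq:program}
\end{equation}

\begin{proposition}[The relaxation]\label{prop:relax}
The program \eqref{eq:program} is convex and can be solved to this accuracy in polynomially many steps. If $W$ is twice its solution, then $2\le\tr W\le18\nu$, and $\Phi_t(W)\le r_t$ at every regular point of every octave.
\end{proposition}

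\subsection{Rounding}
\label{sec:round}
Write $\tilde F_t=W^{-1/2}F_tW^{-1/2}$. A single test can be repaired by adding Gaussian vectors from the span of the eigenvectors of $\tilde F_t$ with large positive eigenvalues. Repairing each octave separately could cost a factor $\ell$. We therefore use the same Gaussian vectors for all tests, and filter them by a function of $\tilde F_t$ which varies little along the pencil.

Let $\kappa=c_0(\log N)^3$. With the principal cube root, define
\begin{equation}
\psi(\zeta)=\exp\big(-(\kappa/\zeta)^{1/3}\big),\qquad
\phi(f)=\begin{cases}0,&f\in[-\rho,-1]\cup\{0\},\\ \re\psi(f),&\text{for all other real }f.\end{cases}
\label{eq:filter}
\end{equation}
Draw one point $t_j$ from each octave, with $\log|t_j|$ uniform. Independently, draw standard complex Gaussian vectors $\gamma_1,\dots,\gamma_N\in\C^N$. Put
\[
T_j=\phi(\tilde F_{t_j}),\qquad\Xi=\sum_{k=1}^N\frac{\gamma_k\gamma_k^\dagger}{k}.
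\]
Let $B$ solve, with additive error at most $1$ in the objective,
\begin{equation}
\text{minimize }\tr B\quad\text{subject to}\quad B\succeq W^{1/2}T_j\,\Xi\,T_jW^{1/2}\quad(j=1,\dots,\ell).
\label{eq:majorant}
\end{equation}

\begin{theorem}[Simultaneous rounding]\label{thm:round}
Let $c_0$ be a sufficiently large absolute constant.

(a) With probability at least $0.8$, the matrix $\kappa W+90B$ passes at every $t_j$.

(b) $\mathbb E\tr B\le C(\log N)^3\tr W$, with $C$ absolute.
\end{theorem}

Part (b) rests on a spectral averaging identity (Lemma~\ref{lem:average}). It says that, on average over the pencil, the negative spectrum of $\tilde F_t$ is spread evenly over all directions. Since $\psi$ is analytic off the negative axis, the filter is determined by that part of the spectrum, and it splits into monotone and square integrable terms.

\subsection{Components, translations and weights}
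\label{sec:comp}
The group $G_M$ is disconnected only for a symmetric bilinear form. Its components are then labeled by two signs $\chi_\pm$ (\ref{sec:background}), which for the Lorentz group record the orientations of space and time. A wrong sign is repaired by one reflection $\sigma_ux=x-2u\langle u,x\rangle/\langle u,u\rangle$.

\begin{proposition}[Changing the component]\label{prop:comp}
Let the form be symmetric and bilinear, let $g\in G_M$, and let $\chi\in\{\chi_+,\chi_-\}$ be nonconstant. One can compute a reflection $\sigma_u\in G_M$ with $\chi(\sigma_u)=-1$ such that
\[
\|\sigma_ugX-gX\|_F\le2\|g_1X-gX\|_F\quad\text{for every }g_1\in G_M\text{ with }\chi(g_1)\ne\chi(g).
\]
\end{proposition}

At most two reflections reach any component. For a union of components, we try each and keep the smallest residual. Theorem~\ref{thm:main} also covers three variants.
\begin{itemize}
\item \emph{Translations.} For the Euclidean and Poincar\'e groups, the best translation matches the centroids. The theorem applies to the centered data, provided that the centered inputs span $\F^n$.
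\item \emph{Correlated noise.} For invertible $A$, minimizing $\|A(gX-Y)\|_F$ is the same problem for $AgA^{-1}$, with data $AX,AY$ and form $(A^{-1})^\star MA^{-1}$.
\item \emph{Too few vectors.} For arbitrary $X$, the data $[X\ \ \epsilon I]$ and $[Y\ \ 0]$ give a $g$ with $\|gX-Y\|_F\le\alpha(\|hX-Y\|_F+\epsilon\|h\|_F)$ for all $h\in G$.
\end{itemize}

\section{Behavior under noise}
\label{sec:noise}
\subsection{An error bound uniform over the group}
\begin{corollary}[Global error bound]\label{cor:noise}
Under the assumptions of Theorem~\ref{thm:main}, let $Y=g_\ast X+E$ with $g_\ast\in G$ and $E$ arbitrary. Then
\begin{equation}
\|g-g_\ast\|_F\le(1+\alpha)\,\frac{\|E\|_F}{\sigma_{\min}(X)}.
\label{eq:error}
\end{equation}
If the entries of $E$ are independent centered Gaussians of variance $\epsilon^2$, then $\mathbb E\|(g-g_\ast)X\|_F\le C\epsilon n$, with $C$ absolute.
\end{corollary}

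For $U(n)$, $SU(n)$ and $SO(n)$, the Lie algebra method has error at most $\|E\|_F/\sigma_{\min}(X)$ to first order. For a boost of rapidity $y$, the bound proved for it is larger by $e^{2y}$ \cite[\S3]{sha}. Eq.~\eqref{eq:error} has neither a factor depending on $g_\ast$ nor a remainder term.

\subsection{Equal noise in both frames}
When $X$ is also noisy, least squares is biased \cite[\S3.3]{sha}. If both frames have independent Gaussian errors of the same variance, the maximum likelihood estimate solves the total least squares problem
\begin{equation}
\text{minimize }\|X'-X\|_F^2+\|gX'-Y\|_F^2\quad\text{over }g\in G_M\text{ and }X'.
\label{eq:tls}
\end{equation}
This problem has a closed form. It uses the Lie algebra projection of \cite{sha}, applied to the joint second moments of the data and to the doubled form. Working over $\F$, put
\[
\mathcal M=\begin{bmatrix}-M&0\\0&M\end{bmatrix},\qquad
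\Sigma=\begin{bmatrix}X\\Y\end{bmatrix}\begin{bmatrix}X\\Y\end{bmatrix}^\dagger,\qquad
\Sigma_-=\tfrac12\big(\Sigma-\mathcal M^{-1}\Sigma^\star\mathcal M\big).
\]

\begin{theorem}[Closed form for two noisy frames]\label{thm:tls}
Let $M$ be unitary and $\Sigma_-$ invertible. The eigenvectors of $\Sigma_-$ with positive eigenvalues span an $n$-dimensional space, with a basis $\left[\begin{smallmatrix}U_1\\U_2\end{smallmatrix}\right]$. If $U_1$ is invertible, then $g=U_2U_1^{-1}$ lies in $G_M$ and is the unique optimal $g$ in Eq.~\eqref{eq:tls}. Both matrices are invertible in a neighborhood of any noiseless data with $X$ of full row rank.
\end{theorem}

For $M=I$, this $g$ is the polar factor of $YX^\dagger$, the classical Procrustes solution.

\section{Discussion}
\label{sec:discussion}
Besides \cite{sha}, indefinite Procrustes problems have been studied through polar decompositions in indefinite scalar product spaces \cite{kintzel} and in hyperbolic space \cite{tabaghi}, and the symplectic problem by Riemannian descent \cite{gao}. Fanizza et al.\ \cite{fanizza} round a matrix close to a symplectic $g_\ast$, at the price of a factor $9\|g_\ast\|_2^2$ in the error. Xie, Zhu and Tang \cite{xie} show that the semidefinite relaxation for the nearest $2p\times2k$ symplectic matrix is exact for every target if and only if $p\ge2k-1$, which excludes square matrices larger than $2\times2$. We know of no earlier polylogarithmic guarantee for the residual over the Lorentz or symplectic groups with arbitrary data.

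For orthogonal matrices, Nemirovski \cite{nemirovski} and So \cite{so} obtain approximation ratios by random rounding of a semidefinite program. Their ratios concern a shifted objective, and they give no multiplicative bound on the residual \cite[\S2.2]{shu}. Shu \cite{shu} proved that the unbalanced Procrustes problem is NP-hard. That problem is a limit of the last two variants in \S\ref{sec:comp}, so an exact algorithm as general as Theorem~\ref{thm:main} should not be expected.

Several of our tools are known. Criteria of the kind in Proposition~\ref{prop:test} appear for pairs of Hermitian forms in Li and Sze \cite{lisze}, for indefinite Riccati inequalities in Kissi \cite{kissi}, and for real quadratic forms on complex spaces in Bernhardsson, Rantzer and Qiu \cite{brq}. We include a proof in order to have one construction for all five types. Lemma~\ref{lem:average} is a form of matrix spectral averaging \cite{gmn,liawtreil}, and the dyadic argument which follows it is that of Rademacher and Menshov. What we add is the relaxation, the filter and the simultaneous rounding, which turn a feasibility test into a guarantee in the Frobenius norm. Theorem~\ref{thm:tls} is a structured version of total least squares \cite{golub}, close in spirit to the complex singular value decomposition used in symplectic model reduction \cite{peng}.

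\section{Conclusion}
For every group preserving a form of Table~\ref{tab:groups}, and for any spanning inputs, least squares alignment can be solved within a factor $O((\log n)^{3/2})$ in expected polynomial time in exact arithmetic. Large boosts, large noise and nearly degenerate inputs do not change this factor.

Three questions remain. First, we do not know whether a constant factor is attainable. Second, our constants are large, and we have neither implemented the algorithm nor analyzed it in floating point. Its output may be improved by any descent method without losing the guarantee on the residual. Third, $SL(n)$, $SU(p,q)$ and the spin groups are not treated here.

\appendix
\section{Background}
\label{sec:background}
\emph{Model of computation.} A step is an exact arithmetic operation or comparison, an evaluation of an elementary function, an eigendecomposition of a matrix of order $O(n)$, or the drawing of a uniform or Gaussian number. Suppose that a convex body has a separation oracle, contains a known ball and lies in another. The ellipsoid method \cite{gls} then minimizes a linear function over it in a number of steps polynomial in the dimension and in the logarithms of the radii and the accuracy.

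\emph{Inertia.} The function $n_+$ is monotone and lower semicontinuous. The inertia of a Hermitian matrix is the sum of those of an invertible principal block and of its Schur complement. For $\Xi\succeq0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\Big(\sum_{i=1}^kA_i\Big)\,\Xi\,\Big(\sum_{i=1}^kA_i\Big)^\dagger\preceq k\sum_{i=1}^kA_i\,\Xi\,A_i^\dagger.
\label{eq:cs}
\end{equation}

\emph{Rellich's theorem} \cite[\S II.6]{kato}. A real analytic family of Hermitian matrices on an interval has the form $\sum_if_i(t)P_i(t)$, with analytic eigenvalues $f_i$ and analytic, mutually orthogonal projections $P_i$ of rank one.

\emph{Gaussian estimates} \cite[Chapters 2 and 4]{vershynin}. For $A\succeq0$ and a standard complex Gaussian vector $\gamma$, Bernstein's inequality gives
\begin{equation}
\Pr\big(|\gamma^\dagger A\gamma-\tr A|>\tfrac14\tr A\big)\le2\exp(-c'\tr A/\|A\|_2),
\label{eq:bernstein}
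\end{equation}
with $c'>0$ absolute. The unit sphere of $\C^d$ has a net of at most $81^d$ points $y$ such that $\|A\|_2\le2\max_y|y^\dagger Ay|$ for every Hermitian $d\times d$ matrix $A$. An $n\times n$ standard Gaussian matrix has expected spectral norm $O(\sqrt n)$.

\emph{Components.} The groups $U(p,q)$ and $Sp(n,\F)$ are connected. For a symmetric bilinear form, let $P_\pm$ be the positive and negative spectral projections of $M_\R$. Let $\chi_\pm(g)$ be the sign of the determinant of $P_\pm g$ on the range of $P_\pm$. These signs are homomorphisms, and they label the components. Over $\R$, a reflection with $\pm\langle u,u\rangle>0$ changes $\chi_\pm$ only. Over $\C$, $\chi_+=\chi_-=\det$, which every reflection changes.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
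\begin{center}\LARGE Supplementary Material\end{center}

\section{Proofs for Section~\ref{sec:method}}
\subsection{The inertia test}
\begin{lemma}\label{lem:pencil}
Let $V$ be an $\F$-vector space of even dimension, with a nondegenerate form $\beta$ of one of the five types and a Hermitian form $Q$. Put $b=\re\beta$ and $q=\re Q$. On the complexification of the real space $V$, consider the Hermitian pencil $q+tb$ if $b$ is symmetric, and $q+itb$ if $b$ is skew. Suppose that its signature is at most zero for all but finitely many real $t$. Then $V$ has an $\F$-subspace of half its dimension on which $\beta=0$ and $Q\le0$.
\end{lemma}

\begin{proof}
\emph{Reduction to blocks.} Define a real linear map $A$ by $q(u,v)=b(u,Av)$. Over $\C$, it is linear for Hermitian $\beta$ and antilinear for bilinear $\beta$. Let $U$ be a minimal nonzero $A$-invariant $\F$-subspace. Then $\dim U\le2$, since in the antilinear case an eigenvector $v$ of $A^2$ gives the invariant span of $v$ and $Av$. In the Hermitian case $\dim U=1$.

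The $\beta$-orthogonal complement $U^\perp$ is $Q$-orthogonal to $U$, because $q(u',u)=b(u',Au)$. Hence it is $A$-invariant, and $U\cap U^\perp$ is $U$ or $0$.

If $U\subset U^\perp$, both forms descend to $U^\perp/U$. Whenever the pencil is nondegenerate, the complexification of $U$ is isotropic for it, with orthogonal complement the complexification of $U^\perp$. The signature on the quotient is therefore unchanged, and the preimage of a solution in the quotient is a solution in $V$. If $U\cap U^\perp=0$, we split off $U$ and continue in $U^\perp$. We may thus assume that $V$ is a sum of minimal nondegenerate blocks, orthogonal for both forms.

\emph{The blocks.} Call a plane balanced if it has a $\beta$-isotropic line with $Q\le0$ and one with $Q\ge0$. Its signature is zero for all but finitely many $t$. We put the first line into the solution and discard the plane.

For symmetric bilinear $\beta$, every block of dimension two is balanced. Indeed, $\beta$ cannot be real and definite on it, since the two forms would be simultaneously diagonalizable, against minimality. So it has an isotropic basis $e_1,e_2$. If it were not balanced, we could rescale this basis to make $Q(e_1,e_1)=Q(e_2,e_2)$ and $Q(e_1,e_2)$ real. Then $e_1\pm e_2$ would diagonalize both forms. For skew $\beta$, every block is a plane, and it is balanced unless $Q$ is definite.

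Each remaining block therefore has coordinates in which $Q=a\|z\|^2$ with $a\in\R$, and $\beta(z,z')$ is
\[
\text{(i) }\pm\bar zz',\qquad\text{(ii) }zz',\qquad\text{or (iii) }z_1z_2'-z_2z_1'.
\]
Case (i) is real symmetric or Hermitian, (ii) is complex symmetric, and (iii) is skew.

\emph{Matching.} In case (i), letting $t\to\pm\infty$ shows that the two signs occur equally often. Let $a_1\ge\dots\ge a_k$ and $a'_1\le\dots\le a'_k$ be the coefficients of the blocks with sign $+$ and $-$, respectively. In cases (ii) and (iii), let both lists enumerate all the blocks, in opposite orders. In every case the eigenvalues of the pencil are $a_i+t$ and $a'_i-t$, with a common multiplicity. If $a_i+a'_i>0$, then at least $k+1$ of these $2k$ numbers are positive for $-a_i<t<a'_i$, contrary to the hypothesis. Hence $a_i+a'_i\le0$ for all $i$.

Pair the blocks of $a_i$ and $a_i'$, and take the graph of the map $z\mapsto z$, $z\mapsto iz$ or $(z_1,z_2)\mapsto(z_2,z_1)$ between them, according to the case. On this graph $\beta=0$ and $Q=(a_i+a'_i)\|z\|^2\le0$. Since the dimension is even, a block can be paired with itself only in case (iii). Then $a_i\le0$, and we take any line in it.
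\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The value of $\Omega$ at $(h,v)$ is $(h+Yv)^\dagger\hat M(h+Yv)-(Xv)^\dagger\hat M(Xv)$. For (a), $K_t(H^\dagger H)$ therefore vanishes on the $N$-dimensional space of vectors $(Hv,v)$, so $n_+\le N$.

For (b), put $D^\sharp=D+\bar D$ if $\F=\R$. If $\F=\C$, put $D^\sharp=D+\bar D+\mathcal I^T(D+\bar D)\mathcal I$, where $\mathcal I$ is the real matrix of multiplication by $i$. Then $D^\sharp\succeq D$ is admissible. It represents a Hermitian matrix over $\F$ whose trace over $\F$ is $2\tr D$. Apply Lemma~\ref{lem:pencil} on $\F^n\oplus\F^n$ to
\[
\beta=\langle h+Yv,h'+Yv'\rangle-\langle Xv,Xv'\rangle,\qquad Q=h^\dagger h'-v^\dagger D^\sharp v',
\]
whose pencil is $K_t(D^\sharp)$. The resulting $n$-dimensional space contains no nonzero $(h,0)$, so it consists of the vectors $(Hv,v)$ for some $H$. Now $Q\le0$ gives $\|H\|_F^2\le2\tr D$, and $\beta=0$ gives $g=(Y+H)X^{-1}\in G_M$. The proof of the lemma uses $O(n)$ eigendecompositions and linear algebra.
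\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Every $D$ passes at $0$. We treat $t>0$, the case $t<0$ being the same. Let $t'$ be the largest test point in $(0,t]$, or $0$ if there is none. If $t\le4t'$, then $4D$ passes at $t$ by Eq.~\eqref{eq:scale}.

Otherwise, let $2^k\le t<2^{k+1}$. If $2^{k'}\le t'<2^{k'+1}$, the nonempty range $k'+1,\dots,k-1$ misses $\mathcal J$. The integers which an eigenvalue $\omega$ contributes to $\mathcal J$ are consecutive, so they lie on one side of this range. Hence either $t'|\omega|>\rho/2$ or $t|\omega|<4/\rho$. If $t'=0$, the second alternative holds for all $\omega$. Split $\C^{2N}$ into the corresponding large and small spectral subspaces of $\Omega$, and let $p$ count the large positive eigenvalues.

Put $Q=\diag(I,-D)$, and let $Q_0$ be its compression to the small subspace. In each of the matrices $Q+t'\Omega$ and $Q-I/N+\frac t2\Omega$, the large block is invertible and has $p$ positive eigenvalues. The two Schur complements differ from $Q_0$ and $Q_0-I/N$, respectively, by at most
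\[
\frac4\rho+\frac{4N^2}{\rho/2-2N}<\frac1{2N}
\]
in norm. Since $K_t(4D)\preceq2(Q-I/N+\frac t2\Omega)$, we obtain
\[
n_+(K_t(4D))\le p+n_+\big(Q_0-I/(2N)\big)\le n_+(K_{t'}(D))\le N.\qedhere
\]
\end{proof}

\subsection{The relaxation}
\begin{proof}[Proof of Proposition~\ref{prop:relax}]
We claim that
\[
\Phi_t(D)=\max\{\tr(I_k-V^\dagger DV):\ 0\le k\le N,\ V^\dagger F_tV=I_k\}.
\]
Order the $f_i$ decreasingly. For such a $V$, the Courant--Fischer theorem gives $f_k>0$, and shows that the $i$th smallest eigenvalue of $V^\dagger DV$ is at least $1/f_i$. The generalized eigenvectors with $f_i>1$ give equality, which proves the claim. Thus $\Phi_t$ is a maximum of affine functions, and the maximizer provides a separation oracle.

Every admissible $D$ within the stated bounds is feasible, in particular every $D$ with $I\preceq D\preceq3I$. So the ellipsoid method applies. Adding $I/N$ to an admissible matrix of trace $\nu\le N$ gives a feasible point. Hence $\tr W\le2(\nu+2)\le18\nu$, while $W\succeq2I/N$. Finally, Eq.~\eqref{eq:schur} gives
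\[
\Phi_t(D)-r_t=\int_0^1n_+\big(K_t(D/u)\big)\,du-N.
\]
Eq.~\eqref{eq:scale} with $\lambda=2$, applied under this integral, carries the constraint for $W/2$ at $\pm2^k$ to the constraint for $W$ on the whole octave.
\end{proof}

\subsection{Passing the tests}
\begin{proof}[Proof of Theorem~\ref{thm:round}(a)]
Since $\mathbb E\tr\Xi\le N^2$, we have $\|\Xi\|_2\le10N^2$ with probability at least $0.9$. Condition on the test points, which are almost surely regular. Fix $j$, and write $F=\tilde F_{t_j}$, $T=T_j$ and $r=r_{t_j}$. It suffices to show
\begin{equation}
n_+(F-\kappa I-90\,T\Xi T)\le r.
\label{eq:goal}
\end{equation}
This is clear if at most $r$ eigenvalues $f_i$ of $F$ exceed $\kappa$, so assume that more do.

\emph{The available mass.} Let $r+d$ eigenvalues exceed $2$, where $d\ge1$. The inequality $\Phi_{t_j}(W)\le r$ gives $\sum_{f_i>2}1/f_i\ge d$. Fewer than $d$ eigenvalues lie in $(2,\kappa]$, so $\sum_{f_i>\kappa}1/f_i\ge d/2$.

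Let $\Pi_+$, $\Pi_0$ and $\Pi_-$ be the spectral projections of $F$ for $(2,\infty)$, $[-\rho,2]$ and $(-\infty,-\rho)$. Write $T=T_++T_0+T_-$ accordingly. Put $F_+=F\Pi_+$ and $A=T_+F_+^{-1}T_+$, with the inverse taken on the range of $\Pi_+$. Since $\phi(f)\ge e^{-1}$ for $f>\kappa$, and $x^3e^{-2x}\le1$ for $x>0$,
\[
\tr A\ge\frac{d}{2e^2}\ge\frac d{15},\qquad\|A\|_2\le\frac1\kappa.
\]

\emph{Sampling.} Let $\Gamma=[\gamma_1\cdots\gamma_d]$. By Eq.~\eqref{eq:bernstein} and the net, $\Gamma^\dagger A\Gamma\succeq\frac12(\tr A)I_d$ except with probability $2\cdot81^de^{-c'\kappa d/15}$. For large $c_0$, this is at most $1/(10\ell)$. Outside the exceptional event, $V=(30/d)^{1/2}T_+\Gamma$ satisfies $V^\dagger F_+^{-1}V\succeq I_d$. Then $F_+^{-1/2}VV^\dagger F_+^{-1/2}$ has $d$ eigenvalues at least $1$ on the range of $\Pi_+$, which has dimension $r+d$. Hence $n_+(F_+-VV^\dagger)\le r$.

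\emph{The rest of the spectrum.} For real $f\ne0$, we have $|\phi(f)|\le\exp(-\frac12|\kappa/f|^{1/3})$. Since $\phi$ vanishes on $[-\rho,-1]$, this gives $\|T_0\|_2^2\le\exp(-(\kappa/2)^{1/3})\le1/\rho$ for large $c_0$. It also gives $T_-^2\preceq\Pi_-$. Apply Eq.~\eqref{eq:cs} to $T_+=T-T_0-T_-$, and use $90\|\Xi\|_2\le\rho$:
\[
VV^\dagger\preceq30\,T_+\Xi T_+\preceq90\,T\Xi T+I+\rho\,\Pi_-.
\]
Since $F\preceq F_++2I-\rho\,\Pi_-$, it follows that $F-3I-90\,T\Xi T\preceq F_+-VV^\dagger$. As $\kappa\ge3$, this proves Eq.~\eqref{eq:goal}. A union bound over $j$ completes the proof.
\end{proof}

\subsection{The cost of rounding}
In this subsection we replace $X,Y$ by $XW^{-1/2},YW^{-1/2}$ in Eqs.~\eqref{eq:pencil} and \eqref{eq:schur}, so that $F_t$ denotes $\tilde F_t$. The formula for $F_t$ also defines $F_z$ for nonreal $z$.

\begin{lemma}[Spectral averaging]\label{lem:average}
Let $w$ be a real Borel function which vanishes on $(-\infty,0]$ and has $\int_0^\infty|w(s)|\,ds/s<\infty$. For nonreal $z$ and for $z=0$,
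\begin{equation}
\int_0^\infty(F_z+sI)^{-1}w(s)\,ds=\int_\R\frac u{u-z}\,w(-F_u)\,\frac{du}{|u|}.
\label{eq:average}
\end{equation}
In particular,
\begin{equation}
\int_\R w(-F_u)\,\frac{du}{|u|}=\Big(\int_0^\infty w(s)\,\frac{ds}s\Big)I.
\label{eq:mass}
\end{equation}
\end{lemma}

\begin{proof}
For $s>0$, let $\Lambda_s=\diag(I,sI)$. The matrix $F_z+sI$ is a Schur complement in $\Lambda_s+z\Omega$. So it is invertible, and $s(F_z+sI)^{-1}$ is the lower right block of $(I+z\Lambda_s^{-1/2}\Omega\Lambda_s^{-1/2})^{-1}$. The spectral theorem gives a finite sum over real $u\ne0$,
\begin{equation}
s(F_z+sI)^{-1}=\sum_u\frac u{u-z}\,\mu_s(u),\qquad\mu_s(u)\succeq0,\qquad\sum_u\mu_s(u)=I.
\label{eq:povm}
\end{equation}
If $\mu_s(u)\ne0$, the kernel of $\Lambda_s+u\Omega$ contains some $(h,v)$ with $v\ne0$. For the same $u$ and another value $s'$, such vectors satisfy $(s-s')v'^\dagger v=0$. A given $u$ therefore occurs for at most $N$ values of $s$. So for all but finitely many $s$, only regular $u$ occur.

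On each interval of regular points, write $F_u=\sum_if_i(u)P_i(u)$ by Rellich's theorem. No $f_i$ is a negative constant, since $F_z+sI$ is invertible for nonreal $z$. For all but countably many $s$, the value $-s$ is not critical for any $f_i$. For these $s$, comparing residues in Eq.~\eqref{eq:povm} gives
\[
\mu_s(u)=\sum_{i:\,f_i(u)=-s}\frac{s\,P_i(u)}{-uf_i'(u)}=\sum_{i:\,f_i(u)=-s}\frac{s\,P_i(u)}{|u|\,|f_i'(u)|}.
\]
The second equality holds because $\mu_s(u)\succeq0$ and the $P_i(u)$ are mutually orthogonal. Multiply Eq.~\eqref{eq:povm} by $w(s)/s$, integrate, and substitute $s=-f_i(u)$ on each interval where $f_i$ is monotone. This gives Eq.~\eqref{eq:average}. The case $z=0$ with $|w|$ in place of $w$ has nonnegative terms, and it justifies the interchange in general, since $u/(u-z)$ is bounded. Eq.~\eqref{eq:mass} follows from $F_0=0$.
\end{proof}

\begin{lemma}[Decomposition of the filter]\label{lem:split}
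For almost every real $t$,
\[
\phi(F_t)=I-L_t^++L_t^--R_t-R_t',
\]
with Hermitian terms. The $L_t^\pm$ are nonincreasing functions of $|t|$ with $0\preceq L_t^\pm\preceq2I$, and for an absolute $C$,
\[
\int_\R\big(R_t^2+R_t'^2\big)\frac{dt}{|t|}\preceq(C+\log\rho)\,I.
\]
\end{lemma}

\begin{proof}
The function $1-\psi$ is analytic and bounded on $\C\setminus(-\infty,0]$, and it is $O(|\zeta|^{-1/3})$ at infinity. Cauchy's formula on a keyhole contour gives
\[
1-\psi(\zeta)=\int_0^\infty\frac{w(s)}{\zeta+s}\,ds,\qquad w(s)=\frac1\pi e^{-x/2}\sin\frac{\sqrt3\,x}2,\quad x=(\kappa/s)^{1/3}.
\]
Here $|w|\le1$ and $\int_0^\infty|w|\,ds/s\le3\sqrt3/\pi<2$. Put $\Theta_u=w(-F_u)$.

Since $F_t/t\to-X^\dagger\hat MX$ as $t\to\infty$, all but finitely many real $t$ are regular with $F_t$ invertible. Fix such a $t$, and let $z=t+i\eta$ with $\eta>0$ small. The continued eigenvalues $f_i(z)$ avoid $(-\infty,0]$, so the left side of Eq.~\eqref{eq:average} is $\sum_i(1-\psi(f_i(z)))P_i(z)$. The function $\psi$ is bounded, its real part is continuous across the negative axis, and $\Theta_u$ is smooth near $t$. Taking Hermitian parts and letting $\eta\to0$ therefore gives
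\begin{equation}
I-(\re\psi)(F_t)=\mathrm{p.v.}\!\int_\R\frac u{u-t}\,\Theta_u\,\frac{du}{|u|}.
\label{eq:pv}
\end{equation}

Let $w_\pm$ be the positive and negative parts of $w$, and put $L_t^\pm=\int_{|u|>|t|}w_\pm(-F_u)\,du/|u|$. These have the stated properties by Eq.~\eqref{eq:mass}. The right side of Eq.~\eqref{eq:pv} is $L_t^+-L_t^-+R_t$, where
\[
R_t=\mathrm{p.v.}\!\int_\R k(t/u)\,\Theta_u\,\frac{du}{|u|},\qquad k(x)=\frac1{1-x}-\mathbf 1_{|x|<1}.
\]
This is a convolution on the multiplicative group of $\R$. As functions of $y\in\R$, both $k(-e^y)$ and $k(e^y)+y^{-1}\mathbf 1_{|y|<1}$ are integrable. The principal value of $y^{-1}\mathbf 1_{|y|<1}$ has a bounded Fourier transform. So the convolution is bounded on $L^2(du/|u|)$. For every vector $\xi$, Eq.~\eqref{eq:mass} applied to $w^2$ gives
\[
\int\|R_t\xi\|^2\frac{dt}{|t|}\le C'\int\|\Theta_u\xi\|^2\frac{du}{|u|}\le2C'\|\xi\|^2.
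\]

Finally, put $R_t'=(\re\psi-\phi)(F_t)$. Then $R_t'^2\preceq\mathbf 1_{[1,\rho]}(-F_t)$, whose integral is $(\log\rho)I$ by Eq.~\eqref{eq:mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}(b)]
Order the test points by decreasing $|t_j|$. Each sequence $L^\pm_{t_j}$ is then the sequence of partial sums of positive semidefinite increments. For a dyadic interval $Z$ of indices, let $\Delta^\pm_Z$ be the sum of the increments in $Z$. There are $p=\lceil\log_2\ell\rceil+1=O(\log N)$ dyadic levels, and each $L^\pm_{t_j}$ is a sum of at most $p$ of the $\Delta_Z^\pm$. Since each level sums to at most $2I$,
\[
\sum_Z(\Delta^\pm_Z)^2\preceq2\sum_Z\Delta_Z^\pm\preceq4pI.
\]
By Lemma~\ref{lem:split} and two applications of Eq.~\eqref{eq:cs}, every $T_j\Xi T_j$ is bounded above by the single matrix
\[
B_0=5\Big(\Xi+p\sum_{\pm,Z}\Delta_Z^\pm\,\Xi\,\Delta_Z^\pm+\sum_i\big(R_{t_i}\Xi R_{t_i}+R'_{t_i}\Xi R'_{t_i}\big)\Big).
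\]
The matrix $\Xi$ is independent of the test points, and $\mathbb E\,\Xi\preceq(1+\log N)I$. The octaves are disjoint, and the point drawn from each has density $1/(|t|\log2)$. Hence
\[
\mathbb EB_0\preceq5(1+\log N)\Big(1+8p^2+\frac{C+\log\rho}{\log2}\Big)I=O\big((\log N)^3\big)\,I.
\]
The matrix $W^{1/2}B_0W^{1/2}$ is feasible in Eq.~\eqref{eq:majorant}. So $\tr B\le\tr(WB_0)+1$, and the claim follows from $\tr W\ge2$.
\end{proof}

\subsection{Components}
\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Replacing $M$ by $-M$ if necessary, take $\chi=\chi_+$. We use real $N\times N$ matrices, and write $M$ for $M_\R$ and $Z=gX$. If $u^TMu>0$, then $\chi_+(\sigma_u)=-1$. Since $\sigma_uZ-Z$ has rank one over $\F$,
\[
\|\sigma_uZ-Z\|_F\le\theta(u):=\frac{2\|u\|\,\|Z^TMu\|}{u^TMu}.
\]

\emph{A short reflection exists.} Let $h=g_1g^{-1}$, so that $\chi_+(h)=-1$. Since $h$ preserves $M$,
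\begin{equation}
u=x-hx\quad\Longrightarrow\quad u^TMu=2x^TMu.
\label{eq:wall}
\end{equation}
For every symmetric $\Lambda\succ M^{-1}/2$, the matrix $I-\Lambda M(I-h)$ is invertible. Indeed, a kernel vector satisfies $x=\Lambda y$ with $y=M(x-hx)$. Then Eq.~\eqref{eq:wall} gives $y^TM^{-1}y=2y^T\Lambda y$, so $y=0$ and $x=0$.

The determinant therefore has constant sign on this convex set of $\Lambda$. At $\Lambda=M^{-1}P_+$ it equals $\det(P_-+P_+h)$, which is negative. At $\Lambda=sZZ^T$, for large $s$, it equals $\det(I-sA)$ with $A=Z^TM(I-h)Z$. So $A$ has an eigenvalue $\lambda>0$, with a real unit eigenvector $v$. Put $u=(I-h)Zv$. Then $Z^TMu=\lambda v$, and $u^TMu=2\lambda$ by Eq.~\eqref{eq:wall}. Hence $\theta(u)=\|u\|\le\|gX-g_1X\|_F$.

\emph{Finding one.} We have
\[
\theta(u)=\min_{s>0}\frac{s\|u\|^2+s^{-1}\|Z^TMu\|^2}{u^TMu},
\]
and the best $s$ lies between the extreme singular values of $Z^TM$. For fixed $s$, minimizing over $u^TMu>0$ is a symmetric definite generalized eigenvalue problem. Solving it for a geometric sequence of values of $s$, with ratio $2$, minimizes $\theta$ within a factor $2$.
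\end{proof}

\subsection{The global guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $X$ square. If $g_0\in G_M$, Algorithm~\ref{alg:main} returns an element with zero residual, so suppose that $g_0\notin G_M$.

\emph{Correctness.} The accepted $D$ satisfies $D\succeq I/N$. If $\tr D\le N$, then $4D$ is admissible by Proposition~\ref{prop:finite}, and $I$ is always admissible. Thus $D'$ is admissible, with $\tr D'\le4\min(N,\tr D)$. Propositions~\ref{prop:test} and \ref{prop:relax} and Eq.~\eqref{eq:nu} give
\[
\|gX-Y\|_F^2\le8c_1(\log N)^3\tr W\le288\,c_1(\log N)^3\min_{h\in G_M}\|hX-Y\|_F^2.
\]
Since $N\le2n$, this is Eq.~\eqref{eq:main} for $G_M$. For a prescribed component, let $g_1$ be optimal in it, with residual $e_1$. By Proposition~\ref{prop:comp}, repairing one sign changes a residual $e$ to at most $3e+2e_1$. Two repairs therefore change only the constant $c$. Eq.~\eqref{eq:pyth} gives the second bound.

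\emph{Number of steps.} If $\delta^2I$ is admissible, some $H$ with $\|H\|_F^2\le2N\delta^2$ satisfies $(Y+H)^\star M(Y+H)=X^\star MX$. Hence
\[
\|X^\star(g_0^\star Mg_0-M)X\|_2\le\|M\|_2\big(2\|Y\|_2\|H\|_F+\|H\|_F^2\big).
\]
For rational input, $g_0^\star Mg_0-M$ is a nonzero rational matrix of polynomial length, so the number of halvings is polynomial. Both convex programs are solved by the ellipsoid method. For large $c_1$, Theorem~\ref{thm:round} and Markov's inequality show that each pass through the loop succeeds with probability at least $0.7$. In the search for a reflection, $Z^{-1}=(X^\star MX)^{-1}Z^\star M$, and $\|Z\|_2$ is controlled by the bound on the residual. So polynomially many values of $s$ suffice.
\end{proof}

\section{Proofs for Section~\ref{sec:noise}}
\begin{proof}[Proof of Corollary~\ref{cor:noise}]
With $X=X_1U$ as in \S\ref{sec:method}, put $E_1=EU^\dagger$. Then $\|(g_\ast-g_0)X\|_F=\|E_1\|_F\le\|E\|_F$. Eq.~\eqref{eq:main} and the triangle inequality give $\|(g-g_\ast)X\|_F\le(1+\alpha)\|E\|_F$, and hence Eq.~\eqref{eq:error}.

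By Proposition~\ref{prop:test}(a), $\|E_1\|_2^2I$ is admissible before scaling, so the final $\delta$ is less than $2\|E_1\|_2$. Since $\tr D'\le4N$, the output of Algorithm~\ref{alg:main} satisfies
\[
\|(g-g_0)X\|_F\le\sqrt{8N}\,\delta\le8\sqrt n\,\|E_1\|_2.
\]
The outer inequality also holds if the algorithm returns $g_0$. Proposition~\ref{prop:comp} with $g_1=g_\ast$ shows that the reflections change only the constant. So $\|(g-g_\ast)X\|_F\le C\sqrt n\,\|E_1\|_2$. For Gaussian noise, $E_1$ is an $n\times n$ Gaussian matrix, and $\mathbb E\|E_1\|_2=O(\epsilon\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tls}]
Put $\vartheta v=\mathcal Mv$ if $\star=\dagger$, and $\vartheta v=\overline{\mathcal Mv}$ if $\star=T$. This map is unitary or antiunitary, and $\vartheta^2=\pm I$. For Hermitian $A$, we have
\[
\tau(A):=\mathcal M^{-1}A^\star\mathcal M=\vartheta^{-1}A\vartheta.
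\]
An $n$-dimensional subspace $\mathcal L$ is isotropic for $\mathcal M$ exactly when $\vartheta\mathcal L$ is its Euclidean orthogonal complement. Equivalently, its orthogonal projection $P$ satisfies $\tau(P)=I-P$. The graph of $g$ is isotropic exactly when $g\in G_M$.

For such a $g$, minimizing Eq.~\eqref{eq:tls} over $X'$ gives $\tr\Sigma-\tr(\Sigma P)$, where $P$ projects onto the graph. Since
\[
\tr(\Sigma P)=\tr\big(\tau(\Sigma)\tau(P)\big)=\tr\Sigma-\tr\big(\tau(\Sigma)P\big),
\]
this minimum equals $\frac12\tr\Sigma-\tr(\Sigma_-P)$. Among all orthogonal projections, $\tr(\Sigma_-P)$ is maximized only by the positive spectral projection of the invertible matrix $\Sigma_-$. As $\tau(\Sigma_-)=-\Sigma_-$, the map $\vartheta$ exchanges the positive and negative spectral subspaces. So the positive one has dimension $n$ and is isotropic. If $U_1$ is invertible, it is the graph of $U_2U_1^{-1}$, which is therefore in $G_M$ and uniquely optimal.

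For noiseless data with $X$ of full row rank, the range of $\Sigma$ is the graph of $g_\ast$, and the range of $\tau(\Sigma)$ is its orthogonal complement. So $\Sigma_-$ and $U_1$ are invertible, and they remain so nearby.
\end{proof}

\end{document}
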